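# The Price of Hop-by-Hop Routing Subject to Many Additive QoS Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Suppose that every link of a network has K additive QoS weights, and that a path is judged by its largest weight. A shortest path tree then gives every source a K-approximate route, with one table entry per destination at each router. We ask what ratio is possible with q entries, selected by a label that routers may rewrite. All bounds are worst-case over networks of arbitrary size. (1) No scheme guarantees a ratio below K/q, even in undirected networks. Hence the known ratio K is exactly optimal for one entry. (2) Every undirected network has a scheme with ratio $K/q^{1-o(1)}$ for $q\le K$. For each fixed $\epsilon\in(0,1]$ and large K, it has a scheme with $K^{1+\epsilon}$ entries and ratio $(\log K)^{O(1/\epsilon)}$. (3) Directed networks can force a ratio of $\Omega((K/\log(qK))^{1/3})$, so tables of size polynomial in K do not give them a polylogarithmic ratio. Our upper bounds concern table size. We do not bound the time needed to compute the tables.**

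Keywords: QoS routing, multiple additive constraints, hop-by-hop forwarding, routing table size.

## I. Introduction

In Quality-of-Service (QoS) routing, a path must respect bounds on $K$ additive quantities such as delay and cost. Once the bounds are scaled to be equal, the task is to minimize the largest of the $K$ path weights. Finding a good path for each source does not finish this task, because routers forward packets hop by hop. Two packets that reach a router with the same destination and label must continue along the same path, although they may have spent different budgets on the way. The *stretch* of a forwarding scheme is its worst approximation ratio over all sources.

Jaffe [6] studied the replacement of several weights by one combined weight. Xue, Sen, Zhang, Tang and Thulasiraman [13] showed that one shortest path computation gives a $K$-approximation, which can therefore be used hop by hop. They also gave fully polynomial time approximation schemes, and observed that deploying these would require richer routing tables. Their paper leaves two questions. Is $K$ the best ratio for ordinary forwarding? How much does each further table entry buy?

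Van Mieghem *et al.* [12] showed that destination-based forwarding cannot always be exact. Komech *et al.* [9] proved that the factor 2 is tight for one entry in directed networks with $K=2$. Sobrinho and Ferreira [11] regain exactness by storing all non-dominated paths. The heuristics of De Neve and Van Mieghem [4] and of Yuan [14] store a limited number of paths per vertex, and Yuan's limited granularity tables have $O((n/\epsilon)^{K-1})$ entries in an $n$-vertex network. Ashvinkumar [1] recently gave a near-linear time $(1+\epsilon)$-approximation for fixed $K$, with tables exponential in $K$. Li *et al.* [10] obtain a polylogarithmic approximation in quasi-polynomial time for a single source-destination pair, where no conflict between sources arises.

Chen *et al.* [3] showed that given paths to a common root can be merged into a tree in which each route changes paths $O(\log n)$ times. Applied to one scale of path weights at a time, this gives stretch $O(\log n)$ with one entry. Like the ratio in [13], our bounds are independent of $n$. We know of no earlier bound of this kind that is $K^{1-\Omega(1)}$ for tables of size polynomial in $K$.

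Let $S(K,q)$ be the best stretch that $q$ entries per destination can guarantee in all undirected networks. Our main result is that, for $4\le q\le K$,
$$\frac Kq\ \le\ S(K,q)\ \le\ \frac Kq\cdot 2^{O(\sqrt{\log q\,\log\log q})}.$$
The lower bound holds for every $q$ and gives $S(K,1)=K$. The construction behind the upper bound also shows that labels of about $(1+\epsilon)\log K$ bits reduce the stretch from $K$ to a polylogarithm of $K$. For this, $\log K-O(\log\log K)$ bits are necessary. Finally, while the results of [13] are indifferent to edge directions, directed networks turn out to be much harder here. Table I lists the bounds.

TABLE I
ENTRIES PER DESTINATION AND WORST-CASE STRETCH

| paper | networks | entries | stretch |
|---|---|---|---|
| Xue *et al.* [13] | both | 1 | $\le K$ |
| Komech *et al.* [9] | directed, $K=2$ | 1 | $\ge 2$ |
| from Chen *et al.* [3] | both | 1 | $O(\log n)$ |
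| Theorem 3.1 | both | $q$ | $\ge K/q$ |
| Theorem 3.2 | both | $\le 2^{\sqrt K}$ | $\Omega(\log K/\log\log K)$ |
| Corollary 4.7 | undirected | $q\le K$ | $\le K/q^{1-o(1)}$ |
| Corollary 4.7 | undirected | $K^{1+\epsilon}$ | $(\log K)^{O(1/\epsilon)}$ |
| Theorem 5.1 | directed | $q$ | $\Omega((K/\log(qK))^{1/3})$ |

Section II defines the model. Sections III and IV prove the lower and upper bounds for undirected networks. Section V treats directed networks, and Section VI lists what remains open.

## II. Definitions and Notation

A *network* is a finite graph $G$, possibly with parallel edges, together with a destination $t$ that every vertex can reach. Each edge $e$ has a weight vector $\omega(e)\in\mathbb R_{\ge0}^K$, where $K\ge2$. The weight $\omega(p)$ of a walk is the sum of its edge weights. Different destinations are handled separately.

For a nonnegative vector $x$, write $\|x\|=\max_k x_k$ and $|x|=\sum_k x_k$. Let $\mathbf 1_J$ be the indicator vector of $J\subseteq\{1,\dots,K\}$. The symbol $\log$ denotes the binary logarithm. Put
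$$\mathrm{opt}(s)=\min\{\|\omega(p)\| : p\text{ is an }s\text{–}t\text{ path}\}.$$
This is the objective of the problem SMCP of [13]. All sources use the same scaling of the $K$ weights.

*Definition 2.1:* A *route system* is a finite set of walks ending at $t$, called *routes*, that contains every suffix of each of its members. It is a *$q$-entry scheme* if at least one and at most $q$ routes start at each vertex. It has *stretch* $\alpha$ if every vertex $s$ has a route $p$ with $\|\omega(p)\|\le\alpha\cdot\mathrm{opt}(s)$.

Each route is one table entry. The entry names the first edge and the label of the remaining route at the next vertex. Conversely, deterministic forwarding that depends only on the destination and on a rewritable label with $q$ values defines a $q$-entry scheme. The source chooses the first label.

Let $S(K,q)$ be the infimum of all $\alpha$ such that every undirected network has a $q$-entry scheme of stretch $\alpha$. Define $\vec S(K,q)$ likewise for directed networks. Replacing each edge by two opposite arcs shows that $S(K,q)\le\vec S(K,q)$. Since $\|x\|\le|x|\le K\|x\|$, a shortest path tree for the lengths $|\omega(e)|$ gives the known bound $\vec S(K,1)\le K$.

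*Lemma 2.2:* The routes $p$ of a route system can be replaced by simple paths $\hat p$, with the same start and with $\omega(\hat p)\le\omega(p)$, so that the result is a route system.

PROOF. Keep the trivial route at $t$. Suppose that $p$ starts at $v$ and consists of an edge $e$ followed by a route $p'$. If $\hat p'$ visits $v$, let $\hat p$ be its suffix from $v$. Otherwise let $\hat p$ be $e$ followed by $\hat p'$. By induction on length, $\hat p$ is simple and no heavier than $p$, and each of its suffixes is the replacement of some route. □

## III. Lower Bounds for Undirected Networks

We use the KKM lemma [8]. It states that closed subsets $C_1,\dots,C_K$ of a simplex with $K$ corners have a common point if, for every $I$, the face spanned by the corners in $I$ is covered by $\bigcup_{k\in I}C_k$. We apply it to a sum of labelings, in the spirit of Gale's argument for fair division [5].

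*Theorem 3.1:* For all $K\ge2$ and $q\ge1$, we have $S(K,q)\ge K/q$. In particular, $S(K,1)=\vec S(K,1)=K$.

PROOF. Fix a large integer $h$. Let $D$ be the set of vectors in $\mathbb Z_{\ge0}^K$ with sum $Kh^2$. For $x\in D$, let $c(x)$ be the index of a largest coordinate, so that $x_{c(x)}\ge h^2$.

A *floor* is a copy of $D$. Two of its points are joined by a *horizontal* edge of weight $(1/h,\dots,1/h)$ if they differ by at most 1 in every coordinate. The network consists of $t$ and a rooted tree of floors with heights $1,\dots,h$.

- Each point $x$ of the root floor, at height 1, is joined to $t$ by an edge of weight $\mathbf 1_{\{c(x)\}}$.
- A floor of height less than $h$ has one child for every map $J$ from $D$ to nonempty subsets of $\{1,\dots,K\}$. The two copies of $x$ in the parent and this child are joined by a *vertical* edge of weight $\mathbf 1_{J(x)}$.

Consider any $q$-entry scheme, with simple routes by Lemma 2.2. The *color* of a nontrivial route is $c(x')$, where $x'$ is its last vertex before $t$. Call a route *short* if it has fewer than $h^2$ horizontal edges. If a short route of color $c$ starts at a copy of $x$, then $x_c>0$, because $x'_c\ge h^2$.

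We select floors $F_1,\dots,F_h$, starting with the root $F_1$. Put $J_0(x)=\{c(x)\}$. For $1\le i<h$, let $J_i(x)$ be the set of colors of the short routes from the copy of $x$ in $F_i$. If there are none, put $J_i(x)=\{c(x)\}$. Let $F_{i+1}$ be the child of $F_i$ that belongs to $J_i$. Every $J_i(x)$ has between 1 and $q$ elements and lies in the support of $x$.

Every route $p$ from $F_h$ satisfies
$$\|\omega(p)\|\ge h. \tag{1}$$
If $p$ is not short, its horizontal edges give (1). Suppose that $p$ is short and has color $c$. For each $1\le i<h$, it descends from $F_{i+1}$ to $F_i$ at some point $x$. Its suffix from there is a short route of color $c$, so $c\in J_i(x)$. These $h-1$ vertical edges and the last edge each add 1 to $\omega_c(p)$, which proves (1).

It remains to find a light path from $F_h$. The standard Freudenthal triangulation of the simplex $\operatorname{conv}D$ has vertex set $D$, and the vertices of any one cell differ by at most 1 in each coordinate. Define
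$$u(x)=\sum_{i=0}^{h-1}\mathbf 1_{J_i(x)}\qquad(x\in D),$$
and extend $u$ affinely over each cell. Then $h\le|u(z)|\le qh$, and the support of $u(z)$ lies in that of $z$. Hence the sets $C_k=\{z:u_k(z)\ge|u(z)|/K\}$ satisfy the hypothesis of the KKM lemma. At a common point $z$, all coordinates of $u(z)$ are equal, so each is at most $qh/K$.

Write $z$ as a convex combination of the vertices of one cell. Draw $x^0,\dots,x^{h-1}$ independently from these vertices, with the coefficients as probabilities. The vector $Y=\sum_i\mathbf 1_{J_i(x^i)}$ has mean $u(z)$, and the variances of its coordinates sum to at most $Kh$. Some outcome therefore has $\|Y\|\le qh/K+\sqrt{Kh}$.

Start at $x^{h-1}$ in $F_h$, descend from $F_{i+1}$ to $F_i$ at $x^i$, and leave $F_1$ for $t$ at $x^0$. At most one horizontal edge is needed per floor, so all weights of this path are at most $\|Y\|+1$. By (1), the stretch is at least
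$$\frac{h}{qh/K+\sqrt{Kh}+1},$$
which tends to $K/q$ as $h\to\infty$. □

The next bound shows that far larger tables still do not give constant stretch. It adds random weights to the complete-tree example for path aggregation (compare [3]).

*Theorem 3.2:* If $h\ge2$ is an integer and $K>h^{h+2}\ln(q+1)$, then $S(K,q)\ge h$. Hence $S(K,q)=\Omega(\log K/\log\log K)$ for $q\le2^{\sqrt K}$.

PROOF. Take a complete $(q+1)$-ary tree of depth $h$ with root $t$. Replace each edge by parallel copies, one *owned* by each leaf below it. Choose independent uniform values $\pi_k(z)\in\{1,\dots,h\}$ for all $k$ and all leaves $z$. The copy owned by $z$ between depths $i$ and $i-1$ has $k$th weight 1 if $\pi_k(z)=i$, and 0 otherwise. Its own copies give each leaf $\mathrm{opt}\le1$.

There are at most $(q+1)^{h^2}$ sequences $z_1,\dots,z_h$ of distinct leaves, and $(q+1)^{h^2}e^{-K/h^h}<1$. We can therefore fix $\pi$ so that every such sequence has an index $k$ with $\pi_k(z_i)=i$ for all $i$.

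Consider a $q$-entry scheme with simple routes. Let $v_1$ be a child of $t$. For $i<h$, the first edges of the routes from $v_i$ have at most $q$ owners, so some child $v_{i+1}$ has none of them in its subtree. The $h$ edges of any route from the leaf $v_h$ then have distinct owners. Some weight of that route equals $h$. □

## IV. A Nearly Optimal Scheme for Undirected Networks

We first build randomized routes with small expected weights, using few *states* per vertex. Each state is then converted into $K+1$ table entries.

The difficulty is that a search following a good path may find one of its vertices occupied by a state with a very different weight vector. We turn such a conflict into progress. Averaging two very different vectors lowers a convex potential, and in an undirected graph the average can be sent back along the path.

### A. States and Their Conversion to Routes

A state sits at a vertex and carries a vector in $\mathbb R^K_{\ge0}$. We use the same letter for both. Initially there is one state, at $t$, with vector $0$. States are never deleted, and new ones arise in two ways.

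- *Move:* a state $a$ at $u$ and an edge $e=uv$ give a state $a+\omega(e)$ at $v$.
- *Average:* states $a$ and $b$ at $v$ give a state $(a+b)/2$ at $v$.

The moment estimate in the next proof is a discrete form of Khas'minskii's lemma [7].

*Lemma 4.1:* Suppose that each vertex holds at most $Q$ states and that every state satisfies $\|a\|\le A$, where $A>0$. Then there is a route system with at most $(K+1)Q$ routes per vertex, in which every vertex holding a state has a route $p$ with $\|\omega(p)\|\le4A\ln(2K)$.

PROOF. In order of creation, we give each state $a$ a distribution on at most $K+1$ walks from its vertex to $t$, such that
$$\mathbb E\,e^{\omega_k(p)/(4A)}\le1+a_k/A\qquad\text{for all }k. \tag{2}$$
The initial state receives the trivial walk. For a move along $e$, prepend $e$ to each walk. With $x=\omega_k(e)\le A$, we have
$$e^{x/(4A)}\Big(1+\frac{a_k}A\Big)\le\Big(1+\frac x{2A}\Big)\Big(1+\frac{a_k}A\Big)\le1+\frac{a_k+x}A,$$
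so (2) is preserved. For an average, mix the two distributions equally. By Carathéodory's theorem, the same $K$ expectations are attained by a distribution on at most $K+1$ of their walks.

The walks of all states form a route system. Summing (2) over $k$ shows that each state has a walk with $\sum_ke^{\omega_k(p)/(4A)}\le2K$. □

### B. The Potential and Three Procedures

Fix $K\ge4$ and an integer $L$ with $1\le L\le\log K/\log\log K$. Put
$$r=K^{1/L},\quad \eta=1/L,\quad R=4rL,\quad \lambda=\eta^2/R,\quad T=10^5/\lambda,\quad B=2KT,$$
and $\beta_j=8(1+2\eta)^{3j}$ for $0\le j\le L$. Since $8\le\beta_j\le8e^6<3300$,
$$13\beta_j\le T\lambda\le T. \tag{3}$$

Until the end of Section IV-C, we assume that every edge satisfies $|\omega(e)|\le\eta R^{-L}/2$. This will be arranged by subdivision. A simple path $P$, possibly trivial, is *admissible* if $\|\omega(P)\|\le1$. It is a *$j$-path* if in addition $|\omega(P)|\le r^j$. Every admissible path is an $L$-path.

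We use an exponential potential, as in online load balancing [2], together with a price and a measure of disagreement:
$$\Phi(a)=T\sum_ke^{a_k/T},\qquad c_a(x)=\sum_ke^{a_k/T}x_k,\qquad \Delta(a,b)=\sum_k\big(e^{a_k/(2T)}-e^{b_k/(2T)}\big)^2.$$
Write $c_a(P)$ for $c_a(\omega(P))$. A vector or state $a$ is *usable* if $\Phi(a)\le B$.

*Lemma 4.2:* For nonnegative vectors $a,b,x$,
$$\Phi(a+x)\le\Phi(a)+2c_a(x)\qquad\text{if }\|x\|\le T, \tag{4}$$
$$\sqrt{c_b(x)}\le\sqrt{c_a(x)}+\sqrt{\|x\|\,\Delta(a,b)}, \tag{5}$$
$$\Phi\Big(\frac{a+b}2+2x\Big)\le\frac{\Phi(a)+\Phi(b)}2+6c_a(x)-\frac T4\Delta(a,b)\qquad\text{if }\|x\|\le1. \tag{6}$$

PROOF. Inequality (4) follows from $e^y\le1+2y$ on $[0,1]$. Inequality (5) follows from the triangle inequality for the Euclidean seminorm with weights $x_k$.

For (6), put $z=(a+b)/2$. Expanding the squares in $\Delta$ gives
$$\Phi(z)=\frac{\Phi(a)+\Phi(b)-T\Delta(a,b)}2.$$
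By convexity and (5),
$$c_z(x)\le\frac{c_a(x)+c_b(x)}2\le\frac32c_a(x)+\Delta(a,b).$$
Now apply (4) to $z$ and $2x$, and use $T/2-4\ge T/4$. □

Each procedure below acts on a subgraph $H$ and may use any state at a vertex of $H$. Procedures of level $j$ are always called with a parameter $g\ge KR^{j-L}$.

**Algorithm 1** $\mathsf{Mix}(H)$

- **Step_1** List all triples $(P,a,b)$, where $P$ is an admissible path in $H$, and $a$ and $b$ are usable states at its first and last vertex. Sort them by increasing *value* $\Phi((a+b)/2+2\omega(P))$.
- **Step_2** Scan the list. Select a triple if its path shares no vertex with a path selected earlier.
- **Step_3** For each selected triple, move $a$ along $P$, average the result with $b$, and move the average back along all of $P$.

The backward moves are the only place where we need $G$ to be undirected.

$\mathsf{Mix}$ adds at most two states per vertex. Every vertex of a selected path receives a state that is coordinatewise at most $(a+b)/2+\frac32\omega(P)$. An unselected triple meets a selected triple of no greater value. Therefore:

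**(M)** For every listed triple, some vertex of its path afterwards holds a state whose potential is at most the value of that triple.

**Algorithm 2** $\mathsf{Extend}_j(H,g)$

- **Step_1** For $i=0,1,2,\dots$, as long as $2^ig\le B$, run $\mathsf{Sweep}_j(H,2^ig)$ and then $\mathsf{Mix}(H)$.

**Algorithm 3** $\mathsf{Sweep}_j(H,g)$

- **Step_1** If $j=0$, run the following Dijkstra search and stop. Each vertex starts with its usable state of least potential, if any, as its candidate. Repeatedly settle the unsettled vertex $u$ whose candidate has least potential, and make that candidate a state $\sigma(u)$. For each edge $e=uv$ of $H$ with $v$ unsettled, let $\sigma(u)+\omega(e)$ become the candidate of $v$ if it is usable and better than the current one, if any.
- **Step_2** If $j\ge1$, put $\gamma=(1+2\eta)^2g/R$ and $\delta=\beta_{j-1}\gamma$. Perform Step_3 and Step_4 for $i=1,\dots,\lfloor B/\delta\rfloor$.
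- **Step_3** Let $V_i$ consist of the vertices of $H$ outside $V_1\cup\dots\cup V_{i-1}$ that now hold a state of potential at most $i\delta$. Fix such a state $\sigma(u)$ for each $u\in V_i$.
- **Step_4** Let $H_i$ be the union of all $(j-1)$-paths $P'$ in $H$ that start at some $u\in V_i$, satisfy $c_{\sigma(u)}(P')\le\gamma$, and have no other vertex in $V_1\cup\dots\cup V_i$. If $(i+1)\delta\le B$, run $\mathsf{Extend}_{j-1}(H_i,\gamma)$.

Since $\gamma\ge g/R$, the recursive calls respect the lower bound on the parameter.

### C. Analysis of the Procedures

We prove two statements by induction on $j$. In both, $P$ is any $j$-path in $H$, and $a$ is any usable vector with $c_a(P)\le g$.

**(E$_j$)** Suppose that, before $\mathsf{Extend}_j(H,g)$, the vector $a$ is a state at the first vertex of $P$, and $\Phi(a)+\beta_jg\le B$. Then the last vertex of $P$ afterwards holds a state of potential at most $\Phi(a)+\beta_jg$.

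**(S$_j$)** Suppose that, before $\mathsf{Sweep}_j(H,g)$, the first vertex of $P$ holds a state $b$ with $\Phi(b)+\beta_jg\le B$. Then some vertex $u$ of $P$ afterwards holds a state $b'$ with $\Phi(b')\le\Phi(b)+\beta_jg$, such that $u$ is the last vertex of $P$ or $\Delta(a,b')\ge\lambda g$.

Thus a sweep either reaches the end of $P$ or exposes a disagreement on $P$.

*Lemma 4.3:* (S$_j$) implies (E$_j$).

PROOF. Write $\beta=\beta_j$, and suppose that the last vertex of $P$ never holds a state of potential at most $\Phi(a)+\beta g$. We claim that, after iteration $i$, some vertex of $P$ holds a state of potential at most
$$\Phi(a)-2^{i+1}\beta g. \tag{7}$$

Before iteration $i$, some vertex of $P$ holds a state $b$ with
$$\Phi(b)+2^i\beta g\le\Phi(a)+\beta g\le B.$$
For $i=0$ take $b=a$, and for $i>0$ use the claim for $i-1$. Apply (S$_j$), with parameter $2^ig$, to the suffix of $P$ from that vertex. We obtain a state $b'$ at a vertex $u$ of $P$ with $\Phi(b')\le\Phi(a)+\beta g$. By our supposition $u$ is not last, so $\Delta(a,b')\ge2^i\lambda g$.

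The prefix of $P$ ending at $u$, together with $a$ and $b'$, is a triple listed by $\mathsf{Mix}$. By (6), its value is at most
$$\Phi(a)+\frac{\beta g}2+6g-\frac{T\lambda}4\,2^ig.$$
We have $\beta/2+6\le5\beta/4$, and $T\lambda/4\ge13\beta/4$ by (3). The value is therefore at most (7), and (M) proves the claim.

There is at least one iteration, since $g\le B$. In the last one $2^{i+1}g>B$, so (7) is negative. This contradicts $\Phi>0$. □

*Lemma 4.4:* (S$_0$) holds, and (E$_{j-1}$) implies (S$_j$) for $1\le j\le L$.

PROOF. Let $j=0$. Moves do not decrease potential, so vertices are settled in nondecreasing order of potential. Consequently, if $u$ is settled, $e=uv$ is an edge of $H$, and $\sigma(u)+\omega(e)$ is usable, then $v$ is settled with $\Phi(\sigma(v))\le\Phi(\sigma(u)+\omega(e))$.

The first vertex of $P$ is settled with potential at most $\Phi(b)$. Follow $P$ until its end, or until the first vertex $u$ with $\Delta(a,\sigma(u))\ge\lambda g$. For each edge $e=uv$ traversed, (4), (5) and $\lambda\le1$ give
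$$\Phi(\sigma(u)+\omega(e))\le\Phi(\sigma(u))+4c_a(e)+4|\omega(e)|g.$$
These increments sum to at most $8g=\beta_0g$, since $|\omega(P)|\le1$. By induction along the path, all vectors encountered are usable and all vertices encountered are settled. This proves (S$_0$).

Now let $j\ge1$. Say that the vertices of $V_i$ have *rank* $i$, and that all other vertices have infinite rank. Apply (E$_{j-1}$) to the prefixes of the paths that form $H_i$. It shows that, whenever the call in Step_4 is made,
$$\text{every vertex of }H_i\text{ has rank }i\text{ or }i+1. \tag{8}$$

Cut $P$ into pieces $P_1,\dots,P_m$. End a piece as soon as its price $c_a$ reaches $g/R$ or its total weight $|\omega|$ reaches $r^{j-1}/2$. Then $m\le R+2r+1$. Since $a$ is usable, each edge satisfies
$$c_a(e)\le2K|\omega(e)|\le\eta KR^{-L}\le\eta g/R.$$
Also $|\omega(e)|\le1/2$. Each piece is therefore a $(j-1)$-path of price at most $(1+\eta)g/R$.

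The first vertex of $P$ has rank at most $i_0=\lceil\Phi(b)/\delta\rceil$. Indeed, $m+1\le R+4r=(1+\eta)R$, so
$$(i_0+m)\delta\le\Phi(b)+(m+1)\delta\le\Phi(b)+\beta_jg\le B, \tag{9}$$
and all ranks up to $i_0+m$ are processed.

If some vertex $u$ of $P$ with rank at most $i_0+m$ has $\Delta(a,\sigma(u))\ge\lambda g$, then (9) gives (S$_j$). Assume otherwise. By (5), every such $u$ and every subpath $P'$ of a piece satisfy
$$c_{\sigma(u)}(P')\le\big(\sqrt{1+\eta}+\eta\big)^2g/R\le\gamma. \tag{10}$$

We show by induction on $\nu$ that the last vertex of $P_\nu$ has rank at most $i_0+\nu$. Its first vertex has rank at most $i_0+\nu-1$. Let $u$ be the last vertex of $P_\nu$ with this property, and let $i$ be its rank. All later vertices of the piece have rank greater than $i$. By (10), the rest of the piece from $u$ is one of the paths that form $H_i$. The call on $H_i$ is made, by (9). Hence (8) gives the end of the piece rank at most $i+1\le i_0+\nu$.

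Taking $\nu=m$ and using (9) proves (S$_j$). □

*Lemma 4.5:* After $\mathsf{Extend}_L(G,K)$ is run from the initial state, every vertex with an admissible path to $t$ holds a state. Every state satisfies $\|a\|\le T\ln(2K)+2$. Each vertex holds at most $1+(3I)^{L+1}$ states, where $I=1+\log(2TR^L)=O(\log K)$.

PROOF. Lemmas 4.3 and 4.4 give (E$_L$). An admissible path from $t$ has $c_0(P)\le K$, and $\Phi(0)+\beta_LK\le2KT=B$ by (3). This proves the first assertion.

Usable states have all coordinates at most $T\ln(2K)$. Only $\mathsf{Sweep}_0$ and $\mathsf{Mix}$ create states. The former creates usable states, and the states of the latter exceed this bound by at most 2. This proves the second assertion.

Every call of $\mathsf{Extend}$ has $g\ge KR^{-L}$, and so has at most $I$ iterations. Thus $\mathsf{Extend}_0$ adds at most $3I$ states per vertex. By (8), a vertex takes part in at most two recursive calls of any one sweep. If $\mathsf{Extend}_{j-1}$ adds at most $(3I)^j$ states per vertex, then $\mathsf{Extend}_j$ adds at most
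$$I\big(2(3I)^j+2\big)\le(3I)^{j+1}.$$
Finally, $R^L=K(4L)^L$ and $L\le\log K/\log\log K$ give $I=O(\log K)$. □

### D. The Routing Scheme

*Theorem 4.6:* There is an absolute constant $C$ with the following property. For $K\ge4$ and every integer $1\le L\le\log K/\log\log K$, every undirected network has a scheme with at most
$$K(C\log K)^{L+2}\ \text{ entries and stretch }\ C\,K^{1/L}L^3\log^2K.$$

PROOF. We first serve the vertices that have an admissible path to $t$. Subdivide each edge into equal parts as finely as Section IV-B requires. Apply Lemmas 4.5, 4.1 and 2.2, and keep the routes that start at original vertices. Being simple, these are paths of the original graph. Each vertex has at most
$$q_0=(K+1)\big(1+(3I)^{L+1}\big)$$
routes. Each vertex with an admissible path has a route whose weights are at most
$$\alpha_0=O(T\log^2K)=O(K^{1/L}L^3\log^2K).$$

We now combine all scales. Let $d(v)$ be the distance from $v$ to $t$ under the lengths $|\omega(e)|$, so that $d(v)\le K\cdot\mathrm{opt}(v)$. Include the routes of a shortest path tree for these lengths.

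For each $W=2^i$, $i\in\mathbb Z$, form a graph $G_W$. Delete the vertices with $d(v)>KW$, contract those with $d(v)\le W$ into $t$, and divide all weights by $W$. Apply the preceding construction to $G_W$. Each nontrivial route obtained is a path of $G$ that ends at a vertex with $d(v)\le W$. Continue it along the tree, which adds at most $W$ to each weight.

Together with the tree routes, these walks form a route system. A vertex $v$ receives routes from $G_W$ only if $d(v)/K\le W<d(v)$. It therefore has at most $1+(1+\log K)q_0$ routes, which is within the stated bound.

Consider a source $s$. If $\mathrm{opt}(s)=0$, its tree route has weight zero. Otherwise choose $W$ with $W/2<\mathrm{opt}(s)\le W$. If $d(s)\le W$, the tree route has ratio at most 2. If $d(s)>W$, follow an optimal path up to its first vertex with $d(v)\le W$. All its vertices have $d(v)\le KW$, so this gives an admissible path in $G_W$. Hence $s$ has a route whose weights are at most $(\alpha_0+1)W\le2(\alpha_0+1)\,\mathrm{opt}(s)$. □

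*Corollary 4.7:*

1) For $4\le q\le K$, we have $K/q\le S(K,q)\le(K/q)\,2^{O(\sqrt{\log q\log\log q})}$.
2) For fixed $\epsilon\in(0,1]$ and all sufficiently large $K$, we have $S(K,\lfloor K^{1+\epsilon}\rfloor)\le(\log K)^{O(1/\epsilon)}$.

PROOF. For 2), take $L=\lfloor\epsilon\log K/(2\log\log K)\rfloor$ in Theorem 4.6.

For 1), the lower bound is Theorem 3.1. Put $\psi(x)=\sqrt{\log x\log\log x}$. For $K'\ge4$ weights, use Theorem 4.6 with $L=\lfloor\sqrt{\log K'/\log\log K'}\rfloor$. It gives at most $K'2^{C'\psi(K')}$ entries and stretch $2^{C'\psi(K')}$, for an absolute constant $C'$.

Let $K'=\lfloor q\,2^{-C'\psi(q)}\rfloor$. If $K'<4$, then $q=2^{O(\psi(q))}$ and the bound $S(K,q)\le K$ suffices. Otherwise split the $K$ weights into $K'$ groups of size at most $\lceil K/K'\rceil$, and replace each group by its sum. The new weights $\omega'$ satisfy
$$\|\omega(p)\|\le\|\omega'(p)\|\le\lceil K/K'\rceil\,\|\omega(p)\|.$$
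The scheme for $\omega'$ has at most $q$ entries. Its stretch for $\omega$ is at most $\lceil K/K'\rceil2^{C'\psi(q)}\le4(K/q)2^{2C'\psi(q)}$. □

Unlike the limited granularity tables of [14], these tables do not grow with the network. They are also independent of the range of the weights.

## V. A Lower Bound for Directed Networks

The following theorem shows that Theorem 4.6 has no directed counterpart.

*Theorem 5.1:* If $h\ge3$ is an integer and $K\ge100h^3\ln(64qh^2)$, then some acyclic directed network has no $q$-entry scheme of stretch $h/2$. Hence $\vec S(K,q)=\Omega((K/\log(qK))^{1/3})$.

PROOF. Put $w=16h$, $M=hw$ and $\mu=K/h$. The hypothesis reads
$$\mu\ge100h^2\ln(4qM). \tag{11}$$
For $j\in\mathbb Z_M$, let $\phi(j)=\max\{0,w-\operatorname{dist}(j,0)\}$, where distance is cyclic. For $\theta\in\mathbb Z_M^K$, let $X(\theta)=\{k:\phi(\theta_k)>0\}$.

A floor is now a copy of $\mathbb Z_M^K$ with no internal edges. We build a rooted tree of floors with heights $0,\dots,M$.

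- A point $\theta$ of the root floor has an edge of weight zero to $t$ if $\sum_k\phi(\theta_k)\ge\mu w/2$.
- A floor of height less than $M$ has one child for every set $Z\subseteq\mathbb Z_M^K\times\{-1,1\}^K$. For each $(\theta,\xi)\in Z$, an edge of weight $\mathbf 1_{X(\theta)}$ leads from $\theta+\xi$ in that child to $\theta$ in the parent.

Delete the vertices that cannot reach $t$, and consider any $q$-entry scheme.

For a route $p$ from a point $\theta$ at height $i$, let $U(p)=\{k:\omega_k(p)=i\}$. Its *score* is $\sum_{k\in U(p)}\phi(\theta_k)$. If $p$ is extended by the edge for $(\theta,\xi)$, the new score is
$$\sum_{k\in U(p)\cap X(\theta)}\phi(\theta_k+\xi_k). \tag{12}$$

Put $\delta=2K/M+\sqrt{8\mu\ln(4qM)}$, and let $F_0$ be the root floor. Given $F_i$, call $(\theta,\xi)$ *safe at height $i$* if, for every route $p$ from $\theta$ in $F_i$, the sum (12) is at least the score of $p$ minus $\delta$. Let $F_{i+1}$ be the child that belongs to the set of safe pairs.

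By induction, every route from $F_i$ has score at least $\mu w/2-i\delta$. By (11),
$$M\delta=\frac{\mu w}8+hw\sqrt{8\mu\ln(4qM)}<\frac{\mu w}2.$$
Every route $p$ from $F_M$ therefore has positive score. Thus $U(p)$ is nonempty and $\|\omega(p)\|=M$.

To find a light path, choose $\theta^0$ and $\xi$ independently and uniformly, and put $\theta^i=\theta^0+i\xi$. For each fixed $i$, the point $\theta^i$ is uniform and independent of $\xi$.

Call $\theta$ *typical* if $X(\theta)$ has at most $4\mu$ elements and at most $2K/M$ coordinates of $\theta$ are zero. For uniform $\theta$, these two counts have means at most $2\mu$ and $K/M$. By the Chernoff bound and (11), $\theta^i$ is atypical with probability at most
$$e^{-2\mu/3}+e^{-K/(3M)}\le\frac1{8M^2}.$$
Since $\sum_j\phi(j)=w^2$, the sum $\sum_k\phi(\theta^0_k)/w$ has mean $\mu$. Hence $\theta^0$ lacks an edge to $t$ with probability at most $e^{-\mu/8}\le1/8$.

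Condition on a typical $\theta^i$, and fix a route from it in $F_i$. If $\phi(j)>0$, the average of $\phi(j-1)$ and $\phi(j+1)$ equals $\phi(j)$, except at $j=0$, where it is smaller by 1. So the mean of (12) is at least the old score minus $2K/M$. The sum has at most $4\mu$ independent terms, each with a range of length at most 2. By Hoeffding's inequality, it falls more than $\sqrt{8\mu\ln(4qM)}$ below its mean with probability at most $1/(4qM)$. There are at most $q$ routes, so $(\theta^i,\xi)$ is unsafe with conditional probability at most $1/(4M)$.

The total failure probability is at most $1/8+1/(8M)+1/4<1$. For some outcome, then, $\theta^M,\dots,\theta^0,t$ is a path from $F_M$. Each coordinate of $\theta^0,\dots,\theta^{M-1}$ takes every value of $\mathbb Z_M$ once, so every weight of this path equals $2w-1$. The stretch is at least $M/(2w-1)>h/2$.

The asymptotic bound follows by taking $h$ to be a sufficiently small constant multiple of $(K/\log(qK))^{1/3}$, rounded down. If this is less than 3, the bound is trivial. □

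## VI. Conclusions

For undirected networks and $q\le K$, we have determined the best stretch of hop-by-hop routing with $q$ entries up to a factor $q^{o(1)}$. The $K$-approximation of Xue *et al.* is exactly optimal for one entry, and $K^{1+\epsilon}$ entries give polylogarithmic stretch. In directed networks, Theorem 5.1 shows that polylogarithmic stretch requires labels of $K/(\log K)^{O(1)}$ bits, compared with $O(\log K)$ bits in undirected networks.

Three questions remain open. Our procedures examine all admissible paths, so an efficient or distributed construction of the tables is still needed. We do not know whether the factor $q^{o(1)}$ can be made polylogarithmic, or whether the exponent $1/3$ for directed networks is tight. Finally, our lower bound networks are very large, as the $O(\log n)$ bound from [3] requires, and the joint dependence on $n$, $K$ and $q$ is undetermined.
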